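# Linear Regression with Pairwise Comparisons Beyond Log-Concavity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pairwise comparisons are known to make the label complexity of linear regression independent of the dimension when the features are log-concave. We show that a small-ball condition is enough. This condition allows discrete, dependent and heavy-tailed features, for which comparisons need not identify even the direction of the weights. With $n$ labels, $O(d\log n)$ comparisons and agnostic comparison noise $\nu$, one polynomial-time algorithm has mean squared error $O(\rho+\nu^2)$. Here $\rho$ is $1/n$ for log-concave features, $(\log n)/n$ for sub-Gaussian features, $n^{-p/(p+1)}$ under bounded $p$-th moments, and $n^{-2/3}$ under the small-ball condition alone. We prove that these rates are minimax optimal, up to a factor $(\log n)^{1/(p+1)}$ in the third case and up to constants in the others. In the log-concave case, our bound also removes all logarithmic factors from the theorem of Xu, Balakrishnan, Singh and Dubrawski.**

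***Index Terms*—active learning, pairwise comparisons, regression, minimax rates**

## I. Introduction

People can often say which of two items has the larger response when they cannot give either value. Xu, Balakrishnan, Singh and Dubrawski [21] showed that such answers can replace most of the labels in linear regression. For isotropic log-concave features in $\mathbb R^d$, with $n$ labels, $m$ comparisons and agnostic comparison noise $\nu$, their estimator has mean squared error (MSE)

$$\widetilde O\left(\frac1n+\log^2 n\,\exp\left(-\frac{Cm}{d\log^3(nd)}\right)+\nu^2\right).\tag{1}$$

It learns the direction of the weights from comparisons, and then their length from labels.

Log-concavity excludes binary attributes, categorical attributes and heavy tails. The two-step method itself breaks down on such data. On $\{\pm1\}^2$, all the weights $(1,a)$ with $0<a<1$ induce the same ordering, so no number of comparisons reveals the direction. It is therefore unclear whether the saving in labels survives without log-concavity.

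We show that it does, and we determine its size. Our algorithm cuts the feature space into thin slices on which the current predictor is nearly constant. Comparisons within a slice detect the part of the prediction error that varies inside slices. The part that varies between slices is essentially confined to a subspace of small dimension, which unlabeled data reveal. Labels are spent on that subspace and on one further direction. We make three contributions.

- We give an efficient algorithm for every isotropic distribution with a small-ball property. Writing $\delta=\min\{1,d/n\}$, its MSE is
$$O\left(\delta e^{-cm/d}+\min\{\delta,\ \rho_P(n)+\nu^2\}\right).$$
The quantity $\rho_P(n)$ depends on the feature distribution $P$ and is always $O(n^{-2/3})$. For log-concave $P$ it is $O(1/n)$, so the bound contains and sharpens (1).
- We bound $\rho_P(n)$ for the standard tail classes and prove lower bounds that hold even with unlimited perfect comparisons. For example, the optimal rate on the Boolean cube is $\min\{d,\log n\}/n$.
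- We show that the terms in $m$ and $\nu$ are also necessary, up to the constant in the exponent.

## II. Related Work

The closest work is [21] and its journal version [22]. Their first step is the active halfspace learner of [1]. Later learners reduce the number of queries or allow other kinds of noise [17], [23], [25], [26]. In particular, [26] handles bounded noise under log-concave distributions with a number of queries nearly linear in $d$. Substituting these learners into [21] can change the logarithms in (1) and admit other well-behaved densities. It cannot cover distributions on which comparisons fail to identify the direction. Ge et al. [5] study the recovery of linear utilities from comparisons alone.

For classification, comparisons help under margin, bit-complexity or anti-concentration assumptions [7], [8], [10]. Robust passive learning of halfspaces on the Boolean cube was recently achieved in [2], [3]. Those papers also isolate a low-dimensional part of the problem for separate treatment. These classification results control the sign of a linear function, and do not bound the error in its values.

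Several of our tools are borrowed. The matrix of slice means comes from sliced inverse regression [14]. Differencing nearby points is familiar from partially linear models [24], and our comparison step combines averaging [9] with localization [1]. The small-ball viewpoint is Mendelson's [16]. Our bound on slice means follows the argument for the level-one inequality [19], and the label step uses bounded-coefficient representations in the spirit of [15]. The lower bounds use random Euclidean sections [4], [11] and Gluskin's application [6] of Šidák's inequality. The new elements are the division of the error between the two oracles and the resulting minimax rates.

## III. Problem Statement

**Features.** The learner can draw unlabeled samples from an unknown distribution $P$ on $\mathbb R^d$ with mean zero and identity covariance. Our only further assumption is the small-ball condition, in its $L_1$ form:

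$$\mathbb E|u\cdot X|\ge\alpha\|u\|\qquad\text{for all }u\in\mathbb R^d.\tag{2}$$

Here $\|\cdot\|$ is the Euclidean norm. Let $\mathsf{SB}(\alpha)$ denote this class. We also consider the isotropic distributions in the following classes.

- $\mathsf{LC}$: those with a log-concave density.
- $\Psi_q(\kappa)$, for $0<q\le2$: those with $(\mathbb E|u\cdot X|^p)^{1/p}\le\kappa p^{1/q}\|u\|$ for all $u$ and all $p\ge2$. The cases $q=2$ and $q=1$ are sub-Gaussian and sub-exponential.
- $\mathsf L_p(\kappa)$, for one fixed $p>2$: those with $(\mathbb E|u\cdot X|^p)^{1/p}\le\kappa\|u\|$ for all $u$.

By Hölder's inequality, $\mathsf L_p(\kappa)\subset\mathsf{SB}(\kappa^{-p/(p-2)})$. The other two classes have bounded fourth moments, so they also satisfy (2) with $\alpha$ independent of $d$.

**Oracles.** A label query at $x$ returns $Y=w^*\cdot x+\xi$. The noise $\xi$ is independent across queries, with mean zero and variance at most $\sigma^2$.

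A comparison query at $(x,x')$ returns $Z\in\{\pm1\}$, drawn independently from a law that depends only on the pair. Fix $\beta\in(0,1]$. Call a pair *unreliable* if $w^*\cdot x\ne w^*\cdot x'$ and

$$\Pr\left[Z=\operatorname{sign}(w^*\cdot(x-x'))\right]<\frac{1+\beta}{2}.$$

We assume that unreliable pairs have probability at most $\nu\in[0,1]$ under $P\times P$. Answers on unreliable pairs and on ties are arbitrary.

By Markov's inequality, the agnostic model of [21] with error probability $\nu_0$ is covered by $\beta=1/2$ and $\nu=\min\{1,4\nu_0\}$. Bounded noise with flip probabilities at most $\eta<1/2$ is the case $\beta=1-2\eta$, $\nu=0$.

**Risk.** An estimator may use $n\ge2$ labels and $m\ge0$ comparisons. By isotropy, its MSE is $\mathbb E\|\widehat w-w^*\|^2$. The minimax risk of a class $\mathcal P$ is

$$\mathcal M_{\mathcal P}(m,n,\nu)=\inf_{\widehat w}\sup\ \mathbb E\|\widehat w-w^*\|^2,$$

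where the supremum is over $P\in\mathcal P$, $\|w^*\|\le1$ and all admissible oracles with $\sigma\le1$. Throughout, $\delta=\min\{1,d/n\}$, and $\Pi_S$ is the orthogonal projection onto a subspace $S$.

## IV. Algorithm & Analysis

For a unit vector $v$ and disjoint intervals $I_1,\dots,I_J\subset\mathbb R$, define the slices and their moments by

$$A_j=\{x:v\cdot x\in I_j\},\qquad \pi_j=P(A_j),\qquad \mu_j=\mathbb E[X\mathbf 1_{A_j}(X)].$$

The *slice dimension* of $P$ and the associated rate are

$$D_P(J)=\sup_{v,I_1,\dots,I_J}\sum_{j=1}^J\frac{\|\mu_j\|^2}{\pi_j},\qquad \rho_P(n)=\inf_{J\in\mathbb N}\left\{\frac{D_P(J)}n+\frac1{J^2}\right\},$$

with $0/0=0$. The function $D_P$ is nondecreasing. One of the two halfspaces normal to $v$ has $|v\cdot\mu|\ge\alpha/2$ by (2), so $D_P\ge\alpha^2/4$.

Algorithm 1 improves its estimate in rounds. In each round, unlabeled data supply a subspace $V$ and Algorithm 2 supplies one more direction. Algorithm 3 then uses labels to estimate the current error within their span. Set

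$$\lambda=\alpha^2\beta^2/512,\qquad\gamma=\alpha/12.$$

---

**Algorithm 1** Sliced Regression with Comparisons

**Input:** budgets $n,m$ and constants $\alpha,\beta$.

1. If $n\ge2d$, set $w_0=\text{Project}(0,\mathbb R^d,\lfloor n/2\rfloor)$. Otherwise set $w_0=0$. Repeat steps 2–6 for $t=0,1,2,\dots$
2. Let $\varepsilon_t=\lambda^2\delta(1-\lambda/2)^t$ and $J=J_t=\lceil\varepsilon_t^{-1/2}\rceil$. Form slices $A_1,\dots,A_J$ using $v=w_t/\|w_t\|$ (any unit vector if $w_t=0$) and the partition of $[-8/\alpha,8/\alpha)$ into $J$ equal intervals.
3. Compute the empirical versions $\widehat\pi_j,\widehat\mu_j$ from $\lceil3J^3dn/(\gamma^2\varepsilon_t)\rceil$ fresh unlabeled points. Let $\widehat B$ be the $d\times J$ matrix with columns $\widehat\mu_j/\sqrt{\widehat\pi_j+1/J}$. Let $V_t$ be the span of its left singular vectors with singular value above $\gamma$.
4. Let $\ell_t=\lceil(1+\dim V_t)/\varepsilon_t\rceil$. If fewer than $\ell_t$ labels or fewer than $d$ comparisons remain, stop and **output** $\widehat w=w_t$.
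5. Let $\widehat h=\text{Compare}(A_1,\dots,A_J)$ and $S_t=V_t+\operatorname{span}(\widehat h)$.
6. Set $w_{t+1}=w_t+\text{Project}(w_t,S_t,\ell_t)$.

---

**Algorithm 2** Compare$(A_1,\dots,A_J)$

1. Let $K=\lceil64J/\alpha^2\rceil$. Run $d$ independent trials of step 2.
2. Draw $X$ and $K$ further points. If $X$ lies in a slice that contains one of the further points, let $X'$ be the first such point. Query $(X,X')$ and record $ZH$, where $H=X-X'$. Otherwise set $H=0$ and record $0$.

**Output:** the average $\widehat h$ of the $d$ records.

---

**Algorithm 3** Project$(w,S,\ell)$

1. Draw fresh points $x_1,\dots,x_M$, where $M=d\ell^2$. Take an orthonormal basis $u_1,\dots,u_k$ of $S$.
2. For each $a\le k$, use linear programming to find $\phi_a\in[-2/\alpha,2/\alpha]^M$ with $\frac1M\sum_i\phi_{a,i}x_i=u_a$. If some program is infeasible, return $0$.
3. Query the labels of a uniformly random subset $I\subset\{1,\dots,M\}$ of size $\ell$.

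**Output:** $\sum_{a\le k}u_a\,\frac1\ell\sum_{i\in I}\phi_{a,i}(Y_i-w\cdot x_i)$.

---

**Theorem 1.** *There are $C,c>0$, depending only on $\alpha$ and $\beta$, such that for every $P\in\mathsf{SB}(\alpha)$ and every $w^*$, the output of Algorithm 1 satisfies*

$$\mathbb E\|\widehat w-w^*\|^2\le C\left(\sigma^2+\|w^*\|^2\right)\left(\delta e^{-cm/d}+\min\{\delta,\ \rho_P(n)+\nu^2\}\right).$$

*The running time and the number of unlabeled points are polynomial in $n$ and $d$. Moreover, the following bounds hold up to factors that depend only on the parameters of the class.*

| Class $\mathcal P$ | Bound on $D_P(J)$ | Bound $\rho_{\mathcal P}(n)$ on $\rho_P(n)$ |
|---|---|---|
| $\mathsf{LC}$ | $1$ | $1/n$ |
| $\Psi_q(\kappa)$ | $(\log 2J)^{2/q}$ | $(\log n)^{2/q}/n$ |
| $\mathsf L_p(\kappa)$ | $J^{2/p}$ | $n^{-p/(p+1)}$ |
| $\mathsf{SB}(\alpha)$ | $J$ | $n^{-2/3}$ |

**Remarks.** (1) The algorithm is not told $\nu$, $\sigma$, $\|w^*\|$ or the row of the table to which $P$ belongs. Only the comparisons are placed actively. The labeled points are chosen at random.

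(2) As in [21], treat $\sigma$ and $\|w^*\|$ as constants. For log-concave features, an MSE of $\varepsilon\in[C\nu^2,1]$ takes $O(1/\varepsilon)$ labels and $O(d\log(2\min\{d,1/\varepsilon\}))$ comparisons. The number of comparisons thus stays bounded as $\varepsilon\to0$, which (1) does not give.

(3) The same number of comparisons and $O(\varepsilon^{-1}\log(2/\varepsilon))$ labels suffice for every sub-Gaussian distribution. Under (2) alone, $O(\varepsilon^{-3/2})$ labels suffice.

(4) Atoms and heavy tails do not raise the noise floor, which is $\nu^2$ in every row.

*Proof Sketch.* Let $\Delta=w^*-w_t$. By (2), the function $x\mapsto\Delta\cdot x$ has $L_1$ norm at least $\alpha\|\Delta\|$. So either its slice means are large, or it varies substantially within slices.

In the first case, $\Delta$ has a large projection on $V_t$, whose dimension is $O(D_P(J))$. In the second case, $w_t\cdot x$ is nearly constant on each slice, so comparisons within slices follow the sign of $\Delta\cdot(X-X')$. Then $\widehat h$ is correlated with $\Delta$. The queried pairs have density $O(J)$ relative to $P\times P$, so unreliable pairs do little harm while $\nu J$ is small.

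In both cases, a round removes a constant fraction of the expected squared error and adds $O(D_P(J)/\ell_t+J^{-2})$. Appendix A gives the full proof. □

## V. Lower Bounds

The bounds in this section hold even if the estimator knows $P$ and chooses all its queries adaptively from the support of $P$. We take $\alpha\le1/6$, and we take $\kappa$ larger than a constant depending only on $p$ or $q$. The first theorem concerns labels and holds for every $m$.

**Theorem 2.** *If $\mathcal P$ is $\mathsf{LC}$, $\Psi_q(\kappa)$ or $\mathsf{SB}(\alpha)$, then*

$$\mathcal M_{\mathcal P}(m,n,0)\ge c\min\{\delta,\rho_{\mathcal P}(n)\}.$$

*For $\mathsf L_p(\kappa)$, the same holds with $\rho_{\mathcal P}(n)$ divided by $(\log n)^{1/(p+1)}$. For the uniform distribution on $\{\pm1\}^d$ alone, the minimax risk is at least $c\min\{d,\log n\}/n$. The constant $c>0$ depends at most on $p$ or $q$.*

In particular, the term $1/n$ in (1) cannot be achieved for Boolean features. The proof constructs distributions on which a high-dimensional family of weights induces a single ordering. The next theorem accounts for the other two terms of Theorem 1.

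**Theorem 3.** *There is an absolute constant $c>0$ such that, for each of the four classes,*

$$\mathcal M_{\mathcal P}(m,n,\nu)\ge c\left(\delta\,4^{-m/d}+\min\{\delta,\nu^2\}\right).$$

For $\mathsf{LC}$, $\Psi_q(\kappa)$ and $\mathsf{SB}(\alpha)$, the three theorems together give

$$\mathcal M_{\mathcal P}(m,n,\nu)\asymp\delta e^{-\Theta(m/d)}+\min\{\delta,\ \rho_{\mathcal P}(n)+\nu^2\}$$

for all $d,m,n,\nu$. Finally, condition (2) cannot simply be dropped.

**Proposition 4.** *For $d\ge2n$, there is an isotropic distribution whose minimax risk at $\nu=2/d$ is at least $1/2$ for every $m$.*

The proofs are in Appendices B–D.

## VI. Discussion and Conclusion

Comparisons remove the dimension from the label complexity of linear regression under a small-ball condition alone. The worst-case label rate depends on the tails of the features, and ranges from $1/n$ to $n^{-2/3}$. The dependence on the number of comparisons and on their noise is the same throughout.

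Two gaps remain. The constants in the exponent $m/d$ do not match, and the bounds for $\mathsf L_p(\kappa)$ differ by a factor $(\log n)^{1/(p+1)}$. Our constants were chosen to keep the proofs short, and we have not tested the algorithm on data. It would be useful to know whether the same division of the error works for sparse or generalized linear models.

## References

[1] P. Awasthi, M. F. Balcan, and P. M. Long. The power of localization for efficiently learning linear separators with noise. *STOC*, 2014.

[2] G. Chandrasekaran, A. R. Klivans, K. Stavropoulos, and A. Vasilyan. A fully polynomial-time algorithm for robustly learning halfspaces over the hypercube. arXiv:2511.07244, 2025.

[3] I. Diakonikolas, G. Iakovidis, and M. Ma. Near-optimal robust learning of halfspaces over the hypercube. arXiv:2612.31815, 2026.

[4] T. Figiel, J. Lindenstrauss, and V. D. Milman. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 1977.

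[5] L. Ge, B. Juba, and Y. Vorobeychik. Learning linear utility functions from pairwise comparison queries. arXiv:2405.02612, 2024.

[6] E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sbornik*, 1989.

[7] M. Hopkins, D. M. Kane, and S. Lovett. The power of comparisons for actively learning linear classifiers. arXiv:1907.03816, 2019.

[8] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Noise-tolerant, reliable active classification with comparison queries. arXiv:2001.05497, 2020.

[9] A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio. Agnostically learning halfspaces. *SIAM J. Computing*, 2008.

[10] D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. arXiv:1704.03564, 2017.

[11] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR-Izvestiya*, 1977.

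[12] A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. arXiv:1404.2298, version of September 2015.

[13] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] K.-C. Li. Sliced inverse regression for dimension reduction. *JASA*, 1991.

[15] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Information Theory*, 2010.

[16] S. Mendelson. Learning without concentration. *J. ACM*, 2015.

[17] J. Shen. On the power of localized Perceptron for label-optimal learning of halfspaces with adversarial noise. arXiv:2012.10793, 2020.

[18] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.

[19] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 1996.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

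[21] Y. Xu, S. Balakrishnan, A. Singh, and A. Dubrawski. Interactive linear regression with pairwise comparisons. *Asilomar Conference on Signals, Systems, and Computers*, 2018.

[22] Y. Xu, S. Balakrishnan, A. Singh, and A. Dubrawski. Regression with comparisons: Escaping the curse of dimensionality with ordinal information. *JMLR*, 2020. arXiv:1806.03286.

[23] S. Yan and C. Zhang. Revisiting Perceptron: Efficient and label-optimal learning of halfspaces. arXiv:1702.05581, 2017.

[24] A. Yatchew. An elementary estimator of the partial linear model. *Economics Letters*, 1997.

[25] C. Zhang and Y. Li. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. arXiv:2102.05312, 2021.

[26] C. Zhang, J. Shen, and P. Awasthi. Efficient active learning of sparse halfspaces with arbitrary bounded noise. arXiv:2002.04840, 2020.

## Appendix

### A. Proof of Theorem 1

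We analyze the three parts of a round, then combine the rounds, and finally verify the table. In Lemmas 1–3, the estimate $w$ is fixed and $\Delta=w^*-w$. The values of $C$ and $c$ may change from line to line.

**Lemma 1.** *If $\dim S=k$, the output $\widehat\Delta$ of* Project$(w,S,\ell)$ *lies in $S$ and satisfies*

$$\mathbb E\|\widehat\Delta-\Pi_S\Delta\|^2\le\frac{8k(\sigma^2+\|\Delta\|^2)}{\alpha^2\ell}.$$

*Proof.* We may assume $k\ge1$. Let $s_i$ be independent random signs. Symmetrization and the contraction inequality [13] give

$$\mathbb E\sup_{\|u\|\le1}\Big(\mathbb E|u\cdot X|-\frac1M\sum_i|u\cdot x_i|\Big)\le2\,\mathbb E\Big\|\frac1M\sum_is_ix_i\Big\|\le2\sqrt{d/M}.\tag{3}$$

The supremum is nonnegative. By Markov's inequality and (2), with probability at least $1-4/(\alpha\ell)$, we have $\frac1M\sum_i|u\cdot x_i|\ge\alpha/2$ for all unit $u$.

The compact convex set $\{\frac1M\sum_i\phi_ix_i:\|\phi\|_\infty\le2/\alpha\}$ has support function $u\mapsto\frac2{\alpha M}\sum_i|u\cdot x_i|$. On the event above, it contains the unit ball, so all the programs are feasible. Infeasibility therefore contributes at most $4\|\Delta\|^2/(\alpha\ell)$ to the expected error.

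Now condition on points $x_i$ for which the programs are feasible. The coefficient $u_a\cdot\widehat\Delta$ has mean $\frac1M\sum_i\phi_{a,i}\,\Delta\cdot x_i=u_a\cdot\Delta$. Sampling without replacement has no larger variance than sampling with replacement, so the variance of this coefficient is at most

$$\frac4{\alpha^2\ell}\Big(\sigma^2+\frac1M\sum_i(\Delta\cdot x_i)^2\Big).$$

Sum over $a$, take the expectation over the $x_i$, and use $\alpha\le1$. □

Let $B$ be the matrix with columns $\mu_j/\sqrt{\pi_j+1/J}$. By Cauchy–Schwarz,

$$(u\cdot\mu_j)^2\le\pi_j\,\mathbb E[(u\cdot X)^2\mathbf 1_{A_j}].\tag{4}$$

Hence $\|\mu_j\|^2\le\pi_j$ and $\|B\|_{\rm op}\le1$. By definition, $\|B\|_F^2\le D_P(J)$. Call $\widehat B$ *accurate* if $\|\widehat B-B\|_F\le\gamma$.

**Lemma 2.** *In round $t$, given the earlier rounds, $\widehat B$ is accurate with probability at least $1-\varepsilon_t/n$. If it is accurate, then $1+\dim V_t\le CD_P(J_t)$.*

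*Proof.* On $[0,1]$, the function $\pi\mapsto(\pi+1/J)^{-1/2}$ is at most $\sqrt J$ and has Lipschitz constant $J^{3/2}/2$. With $N$ unlabeled points,

$$\mathbb E\|\widehat B-B\|_F^2\le2J\sum_j\mathbb E\|\widehat\mu_j-\mu_j\|^2+\frac{J^3}2\sum_j\mathbb E(\widehat\pi_j-\pi_j)^2\le\frac{2Jd}N+\frac{J^3}{2N}\le\frac{3J^3d}N.$$

Markov's inequality gives the first claim. For the second, use $\gamma^2\dim V_t\le\|\widehat B\|_F^2\le2D_P(J)+2\gamma^2$ and $D_P\ge\alpha^2/4$. □

The next lemma is the main step.

**Lemma 3.** *Fix an accurate $\widehat B$ with subspace $V$, and let $S=V+\operatorname{span}(\widehat h)$. If $\nu J\le c_0:=10^{-4}\alpha^4\beta^2$, then*

$$\mathbb E\|\Pi_S\Delta\|^2\ge\lambda\|\Delta\|^2-\frac{64\|w\|^2}{\alpha^2J^2}.$$

*Proof. Step 1: the law of a trial.* Put $f_j=1-(1-\pi_j)^K$, so that $f_j\le\min\{1,K\pi_j\}$. A trial queries a pair in $A_j$ with probability $\pi_jf_j$. Given this event, $X$ and $X'$ are independent with law $P(\cdot\mid A_j)$.

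The queried pair therefore has a sub-probability law with density $f_j/\pi_j\le K$ on $A_j\times A_j$, relative to $P\times P$. So a trial queries an unreliable pair with probability at most $K\nu$. Also, for every $u$,

$$\mathbb E(u\cdot H)^2=2\sum_j\pi_jf_j\operatorname{Var}(u\cdot X\mid A_j)\le2\|u\|^2.\tag{5}$$

Let $h=\mathbb E\widehat h=\mathbb E[ZH]$. By (5), $\|h\|^2\le2$ and $\mathbb E\|H\|^2\le2d$. Since $\widehat h$ averages $d$ trials, $\mathbb E\|\widehat h\|^2\le4$.

*Step 2: variation within slices.* Let $f(x)=f_j$ on $A_j$, and $f(x)=0$ outside the slices. Chebyshev's inequality and the bound $\pi(1-\pi)^K\le1/K$ give

$$\mathbb E(1-f(X))^2\le\mathbb E(1-f(X))\le\frac{\alpha^2}{64}+\frac JK\le\frac{\alpha^2}{32}.$$

By (2) and Cauchy–Schwarz, $\mathbb E[f(X)|\Delta\cdot X|]\ge\frac{3\alpha}4\|\Delta\|$. Apply Jensen's inequality to $X'$ within each slice, and then the triangle inequality:

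$$\mathbb E|\Delta\cdot H|\ge\mathbb E[f(X)|\Delta\cdot X|]-\sum_j|\Delta\cdot\mu_j|\ge\frac{3\alpha}4\|\Delta\|-\sqrt2\,\|B^\top\Delta\|.$$

The last step is Cauchy–Schwarz with $\sum_j(\pi_j+1/J)\le2$.

On $V^\perp$, the operator $\widehat B^\top$ has norm at most $\gamma$, so $B^\top$ has norm at most $2\gamma$ there. Hence $\|B^\top\Delta\|\le\|\Pi_V\Delta\|+2\gamma\|\Delta\|$. Since $2\sqrt2\gamma\le\alpha/4$,

$$\mathbb E|\Delta\cdot H|\ge\frac\alpha2\|\Delta\|-\sqrt2\,\|\Pi_V\Delta\|.\tag{6}$$

*Step 3: the answers.* The slices have width $b=16/(\alpha J)$, so $|w\cdot H|\le b\|w\|$. For a queried pair that is not unreliable, including a tie,

$$\mathbb E[Z\mid X,X']\,\Delta\cdot H\ge\beta|w^*\cdot H|-|w\cdot H|\ge\beta|\Delta\cdot H|-2b\|w\|.$$

For an unreliable pair, the left side is at least $-|\Delta\cdot H|\ge\beta|\Delta\cdot H|-2|\Delta\cdot H|$. By Step 1 and Cauchy–Schwarz,

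$$\Delta\cdot h\ge\beta\,\mathbb E|\Delta\cdot H|-2b\|w\|-2\sqrt{2K\nu}\,\|\Delta\|.$$

Since $K\le65J/\alpha^2$ and $\nu J\le c_0$, we have $2\sqrt{2K\nu}\le\alpha\beta/4$. Together with (6), this gives

$$\frac{\alpha\beta}4\|\Delta\|\le\Delta\cdot h+\sqrt2\,\|\Pi_V\Delta\|+2b\|w\|.\tag{7}$$

*Step 4: conclusion.* Write $Q=\mathbb E\|\Pi_S\Delta\|^2$. Because $\widehat h\in S$,

$$\Delta\cdot h=\mathbb E[\Pi_S\Delta\cdot\widehat h]\le2\sqrt Q.$$

Because $V\subset S$, we also have $\|\Pi_V\Delta\|\le\sqrt Q$. So the right side of (7) is at most $4\sqrt Q+2b\|w\|$. Squaring gives $\alpha^2\beta^2\|\Delta\|^2/16\le32Q+8b^2\|w\|^2$, which is the claim. □

**Combining the rounds.** Step 4 of Algorithm 1 enforces both budgets. A completed round has $1/\varepsilon_t\le\ell_t\le n$. Hence there are $O(\log n)$ rounds, and every round that starts has $\varepsilon_t\ge c/n$. The claims on running time and unlabeled data follow.

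Put $s^2=\sigma^2+\|w^*\|^2$ and $\Delta_t=w^*-w_t$, keeping $w_t$ fixed once the algorithm stops. If $n\ge2d$, Lemma 1 gives

$$\mathbb E\|\Delta_0\|^2\le24s^2\delta/\alpha^2.\tag{8}$$

If $n<2d$, then $\delta>1/2$ and $\Delta_0=w^*$, so (8) holds again.

Let $\mathcal F_t$ be the history through step 3 of round $t$. In a completed round,

$$\|\Delta_{t+1}\|^2=\|\Delta_t\|^2-\|\Pi_{S_t}\Delta_t\|^2+\|\widehat\Delta-\Pi_{S_t}\Delta_t\|^2.$$

Let $G_t\in\mathcal F_t$ be the event that round $t$ is completed, its matrix is accurate, and $\nu J_t\le c_0$. Apply Lemma 1, and on $G_t$ apply Lemma 3 as well. Using $J_t^{-2}\le\varepsilon_t$, $\|w_t\|^2\le2\|w^*\|^2+2\|\Delta_t\|^2$ and $136/\alpha^2\le1/(2\lambda)$, we obtain

$$\mathbb E\left[\|\Delta_{t+1}\|^2\mid\mathcal F_t\right]\le(1-\lambda\mathbf 1_{G_t})\|\Delta_t\|^2+\frac{\varepsilon_t}{2\lambda}\left(s^2+\|\Delta_t\|^2\right).\tag{9}$$

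Since $\sum_t\varepsilon_t/(2\lambda)=\delta\le1$, iterating (9) shows that for all $t'\ge t$,

$$\mathbb E\left[s^2+\|\Delta_{t'}\|^2\mid\mathcal F_t\right]\le3\left(s^2+\|\Delta_t\|^2\right).\tag{10}$$

In particular, $\mathbb E\|\Delta_t\|^2\le Cs^2$ for all $t$.

Define an *ideal run* that uses the same randomness, but replaces every inaccurate $\widehat B$ by $B$. It also satisfies (8)–(10), and it agrees with the real run unless the real run meets an inaccurate matrix. Split this event according to the first round $t$ in which it occurs. By Lemma 2 and (10), its contribution to the real MSE is at most

$$\sum_t\frac{3\varepsilon_t}n\,\mathbb E\left[s^2+\|\Delta_t\|^2\right]\le\frac{Cs^2}n.$$

This is within the claimed bound, because $\delta\ge1/n$ and $\rho_P(n)\ge\alpha^2/(4n)$. It remains to analyze the ideal run.

Write $\rho=\rho_P(n)$, and choose $J^*$ with $D_P(J^*)/n+(J^*)^{-2}\le2\rho$. For a constant $C_1\ge2$, let $t^*$ be the first $t\ge0$ at which one of the following fails:

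$$(t+1)d\le m,\qquad \nu J_t\le c_0,\qquad \varepsilon_t\ge C_1\rho.\tag{11}$$

For $t<t^*$ we have $\varepsilon_t\ge(J^*)^{-2}$, so $J_t\le J^*$. By Lemma 2 and the geometric decay of $\varepsilon_t$,

$$\sum_{i\le t}\ell_i\le\frac{CD_P(J^*)}{\varepsilon_t}\le\frac{2Cn}{C_1}.$$

Fix $C_1$ so that this is at most $n/2$. At least $n/2$ labels remain after initialization, so $G_t$ holds surely for every $t<t^*$.

Let $a_t=\mathbb E\|\Delta_t\|^2$. For $t<t^*$, inequality (9) gives $a_{t+1}\le(1-\lambda)a_t+Cs^2\varepsilon_t$. Since $\varepsilon_{t+1}=(1-\lambda/2)\varepsilon_t$, induction from (8) gives $a_{t^*}\le C's^2\varepsilon_{t^*}$ for a large enough $C'\ge2C/\lambda$. For $t\ge t^*$, inequality (9) still gives $a_{t+1}\le a_t+Cs^2\varepsilon_t$. Summing the geometric series, the final MSE is at most $Cs^2\varepsilon_{t^*}$.

According to which condition in (11) fails, $\varepsilon_{t^*}$ is at most

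$$2\delta e^{-\lambda m/(2d)},\qquad 4\nu^2/c_0^2,\qquad\text{or}\qquad C_1\rho.$$

In all cases, $\varepsilon_{t^*}\le\delta$ as well. This proves the risk bound.

**The table.** By (4), $D_P(J)\le J$ for every isotropic $P$. Taking $J=\lceil n^{1/3}\rceil$ gives the last row.

For $P\in\mathsf L_p(\kappa)$, Hölder's inequality gives $\|\mu_j\|\le\kappa\pi_j^{1-1/p}$. By concavity,

$$\sum_j\frac{\|\mu_j\|^2}{\pi_j}\le\kappa^2\sum_j\pi_j^{1-2/p}\le\kappa^2J^{2/p}.$$

Take $J=\lceil n^{p/(2p+2)}\rceil$.

For $P\in\Psi_q(\kappa)$, apply the same bound with $p=2+\log J$ and $\kappa p^{1/q}$ in place of $\kappa$. This gives $D_P(J)\le e^2\kappa^2(2+\log J)^{2/q}$. Take $J=n$.

For $P\in\mathsf{LC}$, we use the following fact [12, Theorem 5(a)]: every isotropic log-concave density on $\mathbb R^2$ is at most $Ce^{-c\|x\|}$, for absolute constants $C,c>0$. By (4), the components of the $\mu_j$ along $v$ contribute at most $1$ to $\sum_j\|\mu_j\|^2/\pi_j$. If $\mu_j$ has a nonzero component orthogonal to $v$, let $u_j$ be its direction. The pair $(v\cdot X,u_j\cdot X)$ is isotropic and log-concave, so (4) gives

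$$\frac{(u_j\cdot\mu_j)^2}{\pi_j}\le\mathbb E[(u_j\cdot X)^2\mathbf 1_{A_j}]\le C\int_{I_j}e^{-c|y|}\,dy.$$

The intervals are disjoint, so $D_P(J)\le C$. Take $J=n$. □

### B. Proof of Theorem 2

In this appendix and the next, label noise is $\mathcal N(0,1)$ and comparison oracles are deterministic. Such an oracle is admissible, for every $\beta$, if the untied pairs that it orders wrongly have probability at most $\nu$. Both proofs use one volume bound.

**Lemma 4.** *Let $V$ be a $k$-dimensional subspace with $\|\Pi_Vx\|^2\le3k$ on the support of $P$. Let $\theta\sim\mathcal N(0,\tau^2I_V)$ with $0<\tau^2\le1/n$. Suppose $\Theta\subset V$ satisfies $\Pr[\theta\in\Theta]\ge e^{-k}$, and consider the weights $w^*\in\bar w+\Theta$ for a fixed $\bar w$.*

*(a) With exact comparisons, every estimator has worst-case MSE at least $ck\tau^24^{-m/k}$.*

*(b) If one deterministic oracle is admissible for all these weights, then under that oracle the worst-case MSE is at least $ck\tau^2$, for every $m$.*

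*Proof.* Condition on the unlabeled data and on the estimator's random bits, which are independent of $\theta$. First consider a procedure that uses only labels, under the unrestricted Gaussian prior. Its choice of $x_i$ depends on $\theta$ only through earlier labels. So the posterior is Gaussian, with precision matrix

$$\tau^{-2}I_V+\sum_i(\Pi_Vx_i)(\Pi_Vx_i)^\top.$$

The trace is at most $4k/\tau^2$, so the determinant is at most $(4/\tau^2)^k$. A ball of radius $r$ in $V$ has volume at most $(2\pi er^2/k)^{k/2}$. Bounding the posterior density by its maximum gives

$$\Pr\left[\|\widehat w-\bar w-\theta\|\le r\right]\le\left(\frac{4er^2}{k\tau^2}\right)^{k/2}.$$

In case (a), fixing the string of comparison answers turns an estimator into one of $L=2^m$ label-only procedures. In case (b), simulating the common oracle turns it into a single such procedure, and we put $L=1$. For $\theta\in\Theta$, the estimator's output equals the output of one of these $L$ procedures.

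Take $r^2=k\tau^2(2L)^{-2/k}/(4e^3)$. By a union bound, the probability that $\theta\in\Theta$ and the error is at most $r$ is at most $e^{-k}/2$. Given $\theta\in\Theta$, the MSE is therefore at least $r^2/2\ge ck\tau^2L^{-2/k}$. □

By Markov's inequality, the centered ball of radius $R$ is a valid choice of $\Theta$ whenever $k\tau^2\le R^2/2$.

**Log-concave features.** Let $P_0$ be uniform on $[-\sqrt3,\sqrt3]^d$. It belongs to all four classes. Let $V$ be the first coordinate axis, $\bar w=e_1/2$, $\Theta=\{\theta\in V:\|\theta\|\le1/4\}$ and $\tau^2=1/(32n)$. All these weights order points by their first coordinate, so Lemma 4(b) gives the bound $c/n$.

This proves the claim for $\mathsf{LC}$. It also proves the claim for the other three classes when $d=1$ or $n$ is bounded.

**The Boolean cube.** Let $k=\min\{d,\lceil\log_{32}n\rceil\}$, and let $V$ be spanned by the first $k$ coordinates. Take

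$$\bar w=\sum_{i\le k}4^{-i}e_i,\qquad\Theta=\{\theta\in V:\|\theta\|\le4^{-k-1}\},\qquad\tau^2=\frac1{1024n}.$$

Since $32^k\le32n$ and $k\le2^k$, we have $k\tau^2\le16^{-k-1}/2$. Every $w\in\bar w+\Theta$ satisfies $\frac34 4^{-i}\le w_i\le\frac54 4^{-i}$ for $i\le k$. Hence $\|w\|\le1$ and $w_i>\sum_{j>i}w_j$ for $i\le k$. All these weights induce the lexicographic order on the first $k$ coordinates, so Lemma 4(b) gives $ck/n$.

**The remaining classes.** We need a finitely supported distribution with few atoms and good tails. The following random construction is standard, and we include the argument for completeness.

**Lemma 5.** *There is an absolute integer $C_0$ such that, for $N\ge C_0k$, there are $u_1,\dots,u_N\in\mathbb R^k$ with $\frac1N\sum_iu_iu_i^\top=I$ and $\|u_i\|^2\le2k$ that satisfy, for all unit $\theta$ and all $p>2$,*

$$\frac1N\sum_i|\theta\cdot u_i|\ge\frac13,\qquad\Big(\frac1N\sum_i|\theta\cdot u_i|^p\Big)^{1/p}\le C\left(\sqrt p+\zeta(p/2)^{1/p}\sqrt k\,N^{-1/p}\right).\tag{12}$$

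*Here $\zeta$ is the Riemann zeta function and $C$ is absolute.*

*Proof.* Draw $z_1,\dots,z_N$ independently and uniformly from $\{\pm1\}^k$, and let $\Sigma=\frac1N\sum_iz_iz_i^\top$. For large $C_0$, each of the following events has probability at least $0.9$.

- $\|\Sigma-I\|_{\rm op}\le1/2$. This follows from $\mathbb E\|\Sigma-I\|_{\rm op}\le C(\sqrt{k/N}+k/N)$ [20, Theorem 4.7.1].
- $\frac1N\sum_i|\theta\cdot z_i|\ge1/2$ for all unit $\theta$. This follows from (3), since $\mathbb E(\theta\cdot z_1)^4\le3$ implies $\mathbb E|\theta\cdot z_1|\ge1/\sqrt3$.

Next, fix a unit $\theta$, a set $I$ of $i$ indices, and signs $s_j$. Hoeffding's inequality gives

$$\Pr\Big[\sum_{j\in I}s_j\,\theta\cdot z_j>y\sqrt i\Big]\le e^{-y^2/2}.$$

Set $y_i^2=2(k\log5+i\log(2eN/i)+i)$. Take a union bound over a $1/2$-net of the sphere of size at most $5^k$, over the at most $(2eN/i)^i$ signed sets, and over $i$. With probability at least $1-\sum_{i\ge1}e^{-i}>0.4$, every signed sum of $i$ distinct terms $z_j$ has norm at most $2y_i\sqrt i$.

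On this event, for every unit $\theta$, the $i$-th largest of the numbers $|\theta\cdot z_j|$ is at most

$$2y_i/\sqrt i\le C\left(\sqrt{k/i}+\sqrt{\log(eN/i)}\right).$$

Minkowski's inequality and $\big(\int_0^1\log^{p/2}(e/x)\,dx\big)^{1/p}\le C\sqrt p$ give the moment bound for the $z_i$.

The three events hold together with positive probability. Take $u_i=\Sigma^{-1/2}z_i$. The eigenvalues of $\Sigma^{-1/2}$ lie in $[\sqrt{2/3},\sqrt2]$, which gives all the claims. □

For $1\le k\le d-1$ and $N\ge C_0k$, define $X=(T,U,W)$ as follows.

- $T$ is uniform on $4N$ equally spaced points, symmetric about zero, with variance one. The spacing is at least $1/(2N)$, and $|T|\le\sqrt3$.
- $U\in\mathbb R^k$ is a function of $|T|$. As $|T|$ runs through its $2N$ values, $U$ runs through $u_1,-u_1,\dots,u_N,-u_N$.
- $W$ is independent of $T$ and uniform on $\{\pm1\}^{d-k-1}$.

The law of $X$ is unchanged by flipping the sign of $T$ or of $W$. Since $U$ is centered and isotropic, so is $X$. The same symmetries and the triangle inequality give

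$$\mathbb E|aT+\theta\cdot U+\omega\cdot W|\ge\max\left\{\mathbb E|aT|,\ \mathbb E|\theta\cdot U|,\ \mathbb E|\omega\cdot W|\right\}\ge\tfrac16\|(a,\theta,\omega)\|.$$

So the law of $X$ lies in $\mathsf{SB}(1/6)$.

The blocks $T$ and $W$ are sub-Gaussian with absolute constants. By (12), the law of $X$ lies in $\mathsf L_p(\kappa)$ if $k\le N^{2/p}$. It lies in $\Psi_q(\kappa)$ if $k\le(\log N)^{2/q}$. To see the latter, apply (12) for $p\ge4$, using

$$(\log N)^{1/q}N^{-1/p}\le(p/q)^{1/q},\qquad\sqrt p\le p^{1/q},$$

and bound the moments of order below four by the fourth.

Let $V$ be the block of coordinates of $U$, and take

$$\bar w=e_1/2,\qquad\Theta=\left\{\theta\in V:\max_i|\theta\cdot u_i|\le\frac1{10N}\right\}.$$

On $\Theta$ we have $\|\theta\|\le1/(10N)$, so $\|\bar w+\theta\|\le1$. If $T>T'$, then

$$(\bar w+\theta)\cdot(X-X')\ge\frac1{4N}-\frac2{10N}>0.$$

If $T=T'$, then $U=U'$ and the pair is tied. Thus all weights in $\bar w+\Theta$ induce the same ordering, with the same ties.

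Šidák's inequality [18] states that centered jointly Gaussian variables $g_i$ satisfy $\Pr[\max_i|g_i|\le y]\ge\prod_i\Pr[|g_i|\le y]$. Choose $\tau$ by

$$k\tau^2=\min\left\{\frac kn,\ \frac1{400N^2\log(2N/k)}\right\}.\tag{13}$$

Each $\theta\cdot u_i$ has variance at most $2k\tau^2$, so its absolute value exceeds $1/(10N)$ with probability at most $k/(2N)$. Hence $\Pr[\theta\in\Theta]\ge(1-k/(2N))^N\ge e^{-k}$. By Lemma 4(b), the risk is at least a constant times (13).

It remains to choose $k$ and $N$, for $d\ge2$ and $n$ large.

- For $\mathsf{SB}(\alpha)$, take $k=\min\{d-1,\lfloor n^{1/3}\rfloor\}$ and $N=C_0k$.
- For $\Psi_q(\kappa)$, take $N=\lfloor n^{1/4}\rfloor$ and $k=\min\{d-1,\lfloor(\log N)^{2/q}\rfloor\}$.
- For $\mathsf L_p(\kappa)$, take $N=\lfloor(n/\log n)^{p/(2p+2)}\rfloor$ and $k=\min\{d-1,\lfloor N^{2/p}\rfloor\}$.

In each case, $N\ge C_0k$ and $kN^2\log(2N/k)\le Cn$. So the risk is at least $ck/n$, which is the claimed bound. □

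### C. Proof of Theorem 3

Use the distribution $P_0$, which lies in every class, and take $V=\mathbb R^d$.

For the first term, let $\bar w=0$, let $\Theta$ be the unit ball, and let $\tau^2=\min\{1/n,1/(2d)\}$. Lemma 4(a) gives $c\delta4^{-m/d}$.

For the second term, assume $\nu>0$ and take

$$\bar w=e_1/2,\qquad\Theta=\{\|\theta\|\le\nu/4\},\qquad\tau^2=\min\{1/n,\ \nu^2/(32d)\}.$$

Let the oracle order points by their first coordinate. Write $H=X-X'$ for independent $X,X'\sim P_0$. For $w^*=\bar w+\theta$ with $\theta\in\Theta$, the oracle can be wrong only if

$$|H_1|\le4\Big|\sum_{i\ge2}\theta_iH_i\Big|.$$

The variable $H_1$ is independent of the other coordinates and has density at most $1/(2\sqrt3)$. So this event has probability at most

$$\frac4{\sqrt3}\,\mathbb E\Big|\sum_{i\ge2}\theta_iH_i\Big|\le\frac{4\sqrt2}{\sqrt3}\|\theta\|\le\nu.$$

The oracle is therefore admissible throughout $\bar w+\Theta$, and Lemma 4(b) gives $c\min\{\delta,\nu^2\}$. The larger of the two bounds is at least half their sum. □

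### D. Proof of Proposition 4

Let $P$ be uniform on $\{\pm\sqrt d\,e_i:i\le d\}$. Let $w^*=\pm e_I$, with a uniform index $I$ and a uniform sign. Labels are noiseless, and the comparison oracle always answers $+1$. A pair is tied unless it contains $\pm\sqrt d\,e_I$, so the oracle is admissible with $\nu=2/d$.

Fix the unlabeled data and the estimator's random bits, and run the estimator with all labels equal to zero. It queries labels on at most $n$ coordinate axes and outputs some vector $\widetilde w$. With probability at least $1-n/d\ge1/2$, the axis $I$ is not among them. The estimator then outputs $\widetilde w$ for both signs of $w^*$, and

$$\tfrac12\|\widetilde w-e_I\|^2+\tfrac12\|\widetilde w+e_I\|^2\ge1.$$

Its average MSE is therefore at least $1/2$. □
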